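# BINS: An Optimal Approach for Learning One Score for All Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a method based on *BI*section and *N*e*S*ting, called BINS, that turns a cost-sensitive learner into one deterministic scoring function whose thresholds serve every cost ratio. Take any class of VC dimension $d$, any two class-conditional distributions, and $n$ examples of each label. With high probability, the ROC curve of the score dominates the ROC convex hull of the class up to a shift of order $\sqrt{d/n}$. This bound has no logarithmic factor and is optimal. It determines the minimax rate of ROC optimization in supremum norm for curves of bounded slope, without assuming smoothness or that the class contains the optimal classifiers. BINS calls the learner $O(n^{1/4})$ times. A variant is optimal, up to logarithms, at all small false positive rates simultaneously and for every degree of class imbalance.

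## 1 Introduction

The costs of a false alarm and of a missed detection are often unknown when a model is trained, and they may differ between its users. The usual response is to learn a score and let each user choose a threshold. This imposes a constraint, because the classifiers obtained from one score are nested. The best classifiers of a class $\mathcal H$ for different costs need not be nested. We determine how much data is needed to learn one score that is as good as retraining over $\mathcal H$ for every cost.

Earlier work falls into three groups.

*Hybrid methods* keep a separate classifier for each vertex of the ROC convex hull (Provost and Fawcett, 2001). They attain the hull but do not produce a ranking.

*ROC optimization methods* do produce a ranking. Clémençon and Vayatis (2009, 2010) posed the problem of approaching the optimal ROC curve in supremum norm, and treated it with trees and with overlaid classifiers. Their analyses assume a smooth optimal curve and a class that contains the level sets of the likelihood ratio. The resulting rates are polynomially slower than $n^{-1/2}$.

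*Omniprediction methods* learn one predictor that competes with a class under many losses (Gopalan et al., 2022). For proper losses, Okoroafor, Kleinberg and Kim (2025) obtained excess risk $\tilde O(\sqrt{d/n})$ with a randomized predictor. Gibbs and Tibshirani (2025) obtained it with a deterministic predictor, by merging about $\sqrt n$ cost-sensitive classifiers. These are the closest results to ours. By convex duality they give ROC domination at the rate $\sqrt{d/n}$ up to logarithmic factors.

Two questions remain. First, a single cost can be served at the rate $\sqrt{d/n}$ exactly, and to our knowledge it has been open whether serving all costs is more expensive. Second, an additive error $\varepsilon$ gives only $\varepsilon/\alpha$ at false positive rate $\alpha$. It also gains nothing from a large majority class or from a small optimal cost.

We answer both questions.

1. The outputs of any cost-sensitive learner can be nested at an extra loss of $O(n^{-1/2})$ that does not depend on the class (Theorem 1). This gives the exact minimax rate (Theorems 2 and 6) and removes the logarithms from omniprediction for proper losses (Theorem 3).
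2. A variant loses $\tilde O\big(\sqrt{d/(\alpha n_0)}+\sqrt{d/n_1}\big)$ at every level $\alpha$, where $n_0,n_1$ are the two sample sizes (Theorem 5). For $\alpha\le1/4$ this is optimal up to logarithms (Theorem 6).

We use the merging walk of Gibbs and Tibshirani. What is new in the first result is that merging is much cheaper than $n^{-1/2}$ when the two ranges of costs are separated by a gap. Moreover, a nested family can put large mass on only a few gaps, so only a few need refining. Refining from coarse to fine then makes both the errors and the sample sizes summable. The second result uses a different, variance-sensitive test inside the walk.

Section 2 describes the algorithm and Section 3 its properties. Section 4 works through two examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 The BINS Algorithm

The data are independent samples of sizes $n_0$ and $n_1$ from the distributions $P_0$ (negative class) and $P_1$ (positive class) on a space $\mathcal X$. Put $n=\min(n_0,n_1)$. One part of the data trains the base learner. The rest is a validation set, which is consumed in disjoint *batches*. A hat denotes an empirical quantity on the current batch, and $C$ denotes a universal constant that may change between occurrences.

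### 2.1 Costs and ROC Curves

We identify a classifier with the set $A$ on which it predicts positive. For $c\in[0,1]$, its *cost* and its *gain* are
$$L_c(A)=cP_0(A)+(1-c)P_1(\mathcal X\setminus A),\qquad g_c(A)=(1-c)P_1(A)-cP_0(A).$$
Thus $L_c=1-c-g_c$. With $\mu=P_0+P_1$, we also have $g_c(A)=P_1(A)-c\mu(A)$.

A family $(A_c)$ is *nested* if $A_c\supseteq A_{c'}$ whenever $c\le c'$. All our nested families take finitely many values.

A *threshold rule* of a score $s:\mathcal X\to\mathbb R$ is a test $\mathbf 1\{s>t\}+q\mathbf 1\{s=t\}$ with $q\in[0,1]$. Let $\mathrm{ROC}_s(\alpha)$ be the largest true positive rate of a threshold rule whose false positive rate is at most $\alpha$. Let $\overline{\mathrm{ROC}}_s$ be its concave hull, which allows mixtures of thresholds.

Let $\mathcal H$ be a class of VC dimension $d\ge1$, taken countable to avoid questions of measurability. Put $\mathcal H^+=\mathcal H\cup\{\emptyset,\mathcal X\}$. Let $\mathrm{ROC}_{\mathcal H}(\alpha)$ be the supremum of the true positive rates of finite mixtures from $\mathcal H^+$ with false positive rate at most $\alpha$. We say that $s$ *$\rho$-dominates* $\mathcal H$ if
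$$\mathrm{ROC}_s(\alpha+\rho)\ge \mathrm{ROC}_{\mathcal H}(\alpha)-\rho\qquad\text{for all }\alpha\in[0,1].$$

### 2.2 Merging Two Nested Families

The following walk, including its rule of changing direction only on clear evidence, is a form of the merge step of Gibbs and Tibshirani (2025).

Suppose that one nested family serves a set of low costs and another a set of higher costs. List the low sets as $A^1\subseteq\dots\subseteq A^p$ and the high sets as $B^1\supseteq\dots\supseteq B^q$. Put $A^{p+1}=\mathcal X$ and $B^{q+1}=\emptyset$. The *corners* $D_{ij}=B^j\setminus A^i$ are the regions where nesting fails. A *test* declares each corner positive, negative or undecided.

> **Merge.** Start with $i=j=1$, $S=A^1\cap B^1$ and mode *up*. While $i\le p$ and $j\le q$:
>
> 1. If $D_{ij}$ is positive, set the mode to *up*. If it is negative, set the mode to *down*. Otherwise keep the mode.
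> 2. In mode *up*, add $D_{ij}\setminus D_{i+1,j}$ to $S$ and increase $i$. In mode *down*, increase $j$.
>
> Finally, replace every low set $A$ by $A\cup S$ and every high set $B$ by $B\cap S$.

The combined family is nested whatever the test does. BINS uses the following test, with a cost $t$ between the two ranges and a tolerance $\tau$:
$$D\text{ is positive if }\hat g_t(D)>\tau,\qquad D\text{ is negative if }\hat g_t(D)<-\tau.\tag{1}$$

### 2.3 Bisection on Costs

BINS maintains a nested family that is defined for all costs outside some open intervals, called *gaps*. It closes a gap when the sets at its two ends differ little, and bisects the gap otherwise. The idea of refining only where needed is that of the sandwich algorithm for convex curves (Rote, 1992).

**Algorithm 1: BINS**

**Input:** a base learner $c\mapsto h_c$, a validation set, $\varepsilon=2^{-J}$ with $J\ge1$, and $\delta\in(0,1)$.

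**Output:** a nested family $(A_c)_{c\in[0,1]}$ and a score $s$.

**Other parameters:** $\gamma_k=2^k\varepsilon/4$ and $\tau_k=2^{-k/2}\varepsilon/4$. A batch of stage $k$ contains
$$m_k=\big\lceil C_1\,2^{-k/2}\varepsilon^{-2}\big(k+\log(e/\delta)\big)\big\rceil$$
new points of each class, where $C_1$ is a large universal constant.

1. Set $A_0=\mathcal X$ and $A_1=\emptyset$. The only gap is $(0,1)$.
2. For $k=J,J-1,\dots,0$, perform stage $k$:
   - **(a)** Draw a batch. For each current gap $(a,b)$, let $z$ be its midpoint and let $E=A_a\setminus A_b$.
     - If $k=0$ or $\hat\mu(E)\le2^{-k}$, *close* the gap. For all $c\in(a,b)$, set $A_c=A_a$ if $\hat g_z(E)\ge0$, and $A_c=A_b$ otherwise.
     - Otherwise *split* the gap into $(a,z)$ and $(z,b)$, and set $A_z=h_z$.
   - **(b)** Call the connected components of $[0,1]$ minus the gaps *blocks*. While there is more than one block, perform a *round*: draw a batch, pair the blocks from left to right, and merge each pair into one block. Use test (1) with $\tau=\tau_k$ and with $t$ the midpoint of the gap between the pair.
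3. Draw a batch of size $m_0$ and compute the empirical ROC points of the sets $A_c$. Retain $\emptyset$, $\mathcal X$, and one set for each other vertex of their upper concave hull. Let $s(x)$ be the number of retained sets that contain $x$.

**Theorem 1.** *Let the classifiers $h_c$ be independent of the validation set. Let $V:[0,1]\to\mathbb R$ be a convex function with $g_c(h_c)\ge V(c)$ for all $c$. Then BINS uses at most $C\varepsilon^{-2}\log(e/\delta)$ validation points of each class. With probability at least $1-\delta$, its nested family satisfies*
$$g_c(A_c)\ge V(c)-10\varepsilon\qquad\text{for all }c\in[0,1].$$

The algorithm does not need to know $V$. If the base learner is $\eta$-optimal for a class, we may take $V(c)=\sup_h g_c(h)-\eta$. No complexity of that class enters the theorem.

## 3 Properties

The upper bounds in this section hold for arbitrary distributions, including those with atoms. The base learner maximizes the empirical gain over $\mathcal H^+$ on half of the data.

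### 3.1 Theoretical Upper Bound

**Theorem 2.** *With $\varepsilon$ of order $\sqrt{\log(e/\delta)/n}$, the score of BINS $\rho$-dominates $\mathcal H$ with probability at least $1-\delta$, where*
$$\rho=C\sqrt{\frac{d+\log(1/\delta)}{n}}.$$
*On the same event,*
$$\sup_{\alpha\in[0,1]}\big\{\mathrm{ROC}_{\mathcal H}(\alpha)-\mathrm{ROC}_s(\alpha)\big\}\le\rho+\mathrm{ROC}_{\mathcal H}(\rho).\tag{2}$$

If $\mathrm{ROC}_{\mathcal H}(\alpha)\le K\alpha$ for all $\alpha$, the right side of (2) is at most $(K+1)\rho$. If $\mathcal H$ contains the level sets of the likelihood ratio, then $\mathrm{ROC}_{\mathcal H}$ is the optimal curve. In that case the left side of (2) is the supremum distance studied by Clémençon and Vayatis.

The same construction gives an omnipredictor. For a prediction $v\in[0,1]$ and a label $y\in\{0,1\}$, let
$$\ell_c(v,y)=c(1-y)\mathbf 1\{v>c\}+(1-c)y\mathbf 1\{v\le c\}.$$
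For a finite measure $\omega$ on $[0,1)$, put $\ell_\omega=\int\ell_c\,\omega(dc)$. This is the standard mixture representation of proper losses (Schervish, 1989).

**Theorem 3.** *Let $\mathcal F$ be a countable class of $[0,1]$-valued functions whose sets $\{f>c\}$ form a class of VC dimension at most $d$. From $n$ independent copies of $(X,Y)$ one can construct a deterministic predictor $p$ with the following property. With probability at least $1-\delta$, simultaneously for all $\omega$,*
$$\mathbb E\,\ell_\omega(p(X),Y)\le\inf_{f\in\mathcal F}\mathbb E\,\ell_\omega(f(X),Y)+C\,\omega([0,1))\sqrt{\frac{d+\log(1/\delta)}n}.$$

### 3.2 Time Complexity

**Theorem 4.** *BINS calls the base learner at most $5\varepsilon^{-1/2}$ times, which is $O(n^{1/4})$ in Theorems 2 and 3. Its sets are computed from the returned classifiers by a Boolean circuit with $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ gates. Apart from training the base classifiers, and counting each evaluation of one as a single step, its running time per validation point has the same order.*

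### 3.3 Sharper Bounds for Small Costs and Imbalanced Classes

We now replace (1) by a test that adapts to the mass of a corner. Assume $n\ge8$, and put $T=\lceil\log_2(n+1)\rceil$ and $b_j=\lfloor n_j/(2T)\rfloor$. Define
$$\xi_j=2\sqrt{\frac{2\log(2b_j+1)+\log(32n/\delta)}{b_j}},\qquad \sigma_c=\sqrt c\,\xi_0+\sqrt{1-c}\,\xi_1 .$$

The empirical maximizer $h_c$ can be chosen constant on each of at most $n+1$ intervals of costs. Take these intervals as blocks and merge them pairwise in at most $T$ rounds. Each round uses a new batch with $b_j$ points of class $j$. If two blocks meet at the cost $t$, a corner $D$ is declared positive when
$$\sqrt{(1-t)\hat P_1(D)}-\sqrt{t\hat P_0(D)}\tag{3}$$
exceeds $\sigma_t$, and negative when it is below $-\sigma_t$. Let $s(x)$ count the distinct final sets that contain $x$.

**Theorem 5.** *Let $L_c^*=\inf_{h\in\mathcal H^+}L_c(h)$ and $\Lambda_j=(d+\log^3n)\log(n_j/\delta)$. With probability at least $1-\delta$, the final nested family satisfies, for all $c\in[0,1]$,*
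$$\sqrt{L_c(A_c)}\le\sqrt{L_c^*}+C\left(\sqrt{\frac{c\Lambda_0}{n_0}}+\sqrt{\frac{(1-c)\Lambda_1}{n_1}}\right).\tag{4}$$
*On the same event, for all $\alpha\in(0,1)$,*
$$\mathrm{ROC}_{\mathcal H}(\alpha)-\overline{\mathrm{ROC}}_s(\alpha)\le C\left(\sqrt{\frac{\Lambda_0}{\alpha n_0}}+\sqrt{\frac{\Lambda_1}{n_1}}\right).\tag{5}$$

In particular, the excess cost is $\tilde O\big(\sqrt{L_c^*d/n}+d/n\big)$ at all costs simultaneously.

### 3.4 Theoretical Lower Bounds

**Theorem 6.** *Fix $\mathcal H$, the sample sizes, and any algorithm that outputs a score $s$.*

*(a) Let $d\ge2$ and $\delta\le1/8$. There are $P_0,P_1$ for which $\mathrm{ROC}_{\mathcal H}$ is the optimal curve, $\mathrm{ROC}_{\mathcal H}(\alpha)\le2\alpha$ for all $\alpha$, and with probability at least $\delta$,*
$$\sup_\alpha\big\{\mathrm{ROC}_{\mathcal H}(\alpha)-\overline{\mathrm{ROC}}_s(\alpha)\big\}\ge\frac1C\min\left\{1,\sqrt{\frac{d+\log(1/\delta)}n}\right\}.$$

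*(b) Let $d\ge3$ and $0<\alpha\le1/4$. There are $P_0,P_1$ for which, with probability at least $1/7$,*
$$\mathrm{ROC}_{\mathcal H}(\alpha)-\overline{\mathrm{ROC}}_s(\alpha)\ge\frac1C\min\left\{1,\sqrt{\frac d{\alpha n_0}}+\sqrt{\frac d{n_1}}\right\}.$$

For the distributions in (a), $\rho$-domination implies a supremum distance of at most $3\rho$. Hence $\min\{1,\sqrt{(d+\log(1/\delta))/n}\}$ is the minimax rate of domination for every class with $d\ge2$. It is also the minimax rate in supremum norm for every fixed slope bound $K\ge2$.

Part (b) matches (5) up to logarithms. Taking $\alpha$ of order $1/n_0$ shows that a uniform rate in supremum norm requires some condition at the origin.

## 4 Case Studies

Both examples are exact population calculations.

### 4.1 Two Crossing Classifiers

Let $\mathcal X=\{w,x,y,z\}$ and $\mathcal H=\{A,B\}$, with $A=\{w,y\}$ and $B=\{w,x\}$. In both problems below, $B$ has ROC point $(0.1,0.4)$ and $A$ has ROC point $(0.5,0.8)$. A perfect cost-sensitive learner therefore returns the same classifiers in both.

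The table gives the left side of (2) for three ways of forming a score.

| $P_0$ | $P_1$ | Overlay $\mathbf 1_A+\mathbf 1_B$ | Chain $A\cap B\subseteq A$ | Chain $B\subseteq A\cup B$ |
|---|---|---|---|---|
| $(0.1,\,0,\,0.4,\,0.5)$ | $(0.2,\,0.2,\,0.6,\,0)$ | $1/5$ | $1/5$ | $0$ |
| $(0,\,0.1,\,0.5,\,0.4)$ | $(0.4,\,0,\,0.4,\,0.2)$ | $1/15$ | $0$ | $2/25$ |

Each of the three rules loses a constant in at least one problem. Merge instead examines the corner $B\setminus A=\{x\}$. Its gain at $t=1/2$ is $0.1$ in the first problem and $-0.05$ in the second, so Merge selects the correct chain in each.

### 4.2 A Smooth ROC Curve

Let $P_0$ be uniform on $[0,1]$, let $P_1$ have density $2(1-x)$, and let $\mathcal H$ consist of the intervals $[0,t]$ with rational $t$. The optimal curve is $2\alpha-\alpha^2$.

A score with $r$ values has a polygonal ROC curve, and one of its edges has width at least $1/r$. At the midpoint of that edge, the polygon is at least $1/(4r^2)$ below the optimal curve. By (2), $\rho$-domination requires $r\ge(12\rho)^{-1/2}$.

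Any $N$ members of $\mathcal H$ cut $[0,1]$ into at most $N+1$ cells. A method whose score is a function of the returned classifiers therefore needs $\Omega(\rho^{-1/2})$ calls. The order of the number of calls in Theorem 4 is optimal among such methods.

## 5 Discussion

For every VC class, learning one deterministic score for all costs has the same minimax rate as learning one classifier for equal costs. The overhead of nesting does not depend on the class, and only $O(n^{1/4})$ cost-sensitive problems have to be solved.

Some questions remain open. Theorem 5 carries logarithmic factors, and we have not determined which of them are necessary. Theorems 2 and 5 use different procedures, and it would be useful to have one that attains both. With three or more classes the costs are no longer ordered, so the walk of Section 2.2 would need a replacement.

## Appendix: Proofs

We use two published inequalities. In both, $\hat P$ is the empirical measure of $m$ independent draws from $P$, and the conclusion holds simultaneously for all sets $R$ in a fixed class of VC dimension at most $v\ge1$.

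**Fact 1** (Li, Long and Srinivasan, 2001). *Let $0<\tau\le\gamma\le1$ and*
$$m\ge \frac{C}{\gamma\tau}\big(v\log(e\gamma/\tau)+\log(1/\delta)\big).$$
*With probability at least $1-\delta$,*
$$|\hat P(R)-P(R)|\le\gamma P(R)+\tau.\tag{A.1}$$

Their theorem gives $|\hat P-P|\le a(\hat P+P+\nu)$ when $m\ge Ca^{-2}\nu^{-1}(v\log(1/\nu)+\log(1/\delta))$. Fact 1 is the case $a=\gamma/3$ and $\nu=\tau/(2\gamma)$. Taking $\gamma=\tau$ gives the uniform bound $C\sqrt{(v+\log(1/\delta))/m}$.

**Fact 2** (relative Vapnik–Chervonenkis inequalities; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). *With probability at least $1-\delta$,*
$$\Big|\sqrt{\hat P(R)}-\sqrt{P(R)}\Big|\le2\sqrt{\frac{v\log(2m+1)+\log(8/\delta)}m}.$$

The cited inequalities bound $(P-\hat P)/\sqrt P$ and $(\hat P-P)/\sqrt{\hat P}$, which implies this form.

### Proof of Theorem 1

We first describe what Merge does to each set.

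**Lemma 1.** *For any test, the following hold.*

*(i) For a low set $A$, the set $S\setminus A$ is a possibly empty disjoint union of sets $R_l=D_l\setminus D_l'$, $l=1,2,\dots$, where $D_l'\subseteq D_l$ are corners disjoint from $A$. Every $D_l'$ is negative or empty. The corner $D_1$ is not negative, and $D_l$ is positive for $l\ge2$.*

*(ii) For a high set $B$, the set $B\setminus S$ has the same form, with corners contained in $B$ and with "positive" and "negative" exchanged.*

*(iii) All the sets $R_l$ lie in a class $\mathcal R$ of VC dimension at most 4 that depends only on the two input families.*

*Proof.* The corners visited by the walk decrease from $D_{11}$ to $\emptyset$. An up step at $(i,j)$ removes the piece $B^j\cap(A^{i+1}\setminus A^i)$. A down step removes the piece $(B^j\setminus B^{j+1})\setminus A^i$. These pieces partition $D_{11}$, and $S$ consists of $A^1\cap B^1$ and the up pieces.

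Fix $A=A^{i_0}$. An up piece at $(i,j)$ is contained in $A$ if $i<i_0$, and is disjoint from $A$ otherwise. So $S\setminus A$ is the union of the up pieces in the final segment of the walk on which $i\ge i_0$. All corners on this segment are disjoint from $A$.

Group these up steps into maximal runs of consecutive steps. The pieces of the $l$-th run form $D_l\setminus D_l'$, where $D_l$ is the corner at its first step and $D_l'$ is the corner after its last step. After a run the walk either stops or turns down, so $D_l'$ is empty or negative. An up step is never taken at a negative corner. Every run except the first follows a down step, so it starts at a positive corner. This proves (i).

Similarly, $B^{j_0}\setminus S$ is the union of the down pieces with $j\ge j_0$. Grouping them into runs gives (ii).

Each run has the form $B^j\cap(A^{i'}\setminus A^i)$ or $(B^j\setminus B^{j'})\setminus A^i$. Map a point to the pair consisting of the number of low sets and the number of high sets that contain it. Both forms are preimages of axis-parallel rectangles under this map, which gives (iii). ∎

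**Lemma 2.** *Suppose that all low costs are at most $t-\gamma$ and all high costs are at least $t+\gamma$. Suppose that (A.1) holds on $\mathcal R$ for both $P_0$ and $P_1$. Then Merge with test (1) lowers the gain $g_c$ of the set assigned to $c$ by at most $2\tau$, for every $c$ in either range.*

*Proof.* For $R\in\mathcal R$, (A.1) gives $|\hat g_t(R)-g_t(R)|\le\gamma\mu(R)+\tau$. For a low cost $c$, the gap absorbs the multiplicative error:
$$g_c(R)=g_t(R)+(t-c)\mu(R)\ge\hat g_t(R)-\tau.$$
In Lemma 1(i) we have $\hat g_t(D_l')\le0$. Hence $\hat g_t(R_1)\ge-\tau$, and $\hat g_t(R_l)>\tau$ for $l\ge2$. It follows that $g_c(R_1)\ge-2\tau$ and $g_c(R_l)\ge0$ for $l\ge2$. Summing gives $g_c(A\cup S)\ge g_c(A)-2\tau$.

For a high cost we have $g_c(R)\le\hat g_t(R)+\tau$. Lemma 1(ii) then gives $g_c(B\setminus S)\le2\tau$ in the same way. ∎

Call $V(c)-g_c(A_c)$ the *deficit* at $c$.

**Lemma 3.** *Suppose that a gap $(a,b)$ is closed at stage $k$, and that the deficits at $a$ and $b$ are at most $\Delta$. Suppose that (A.1) holds for $E=A_a\setminus A_b$ under both distributions, with $\gamma_k$ and $\tau_k$. Then the deficit at every $c\in(a,b)$ is at most $\Delta+3\varepsilon$.*

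*Proof.* The gap has length $w=2^k\varepsilon=4\gamma_k\le1$. Write $c=(1-\theta)a+\theta b$. Then
$$\begin{aligned}
\max\{g_c(A_a),g_c(A_b)\}&\ge(1-\theta)g_c(A_a)+\theta g_c(A_b)\\
&=(1-\theta)g_a(A_a)+\theta g_b(A_b)-\theta(1-\theta)w\mu(E)\\
&\ge V(c)-\Delta-\tfrac14w\mu(E),
\end{aligned}$$
where the last step uses the convexity of $V$.

The two gains differ by $g_c(E)$, and the algorithm chooses between the sets by the sign of $\hat g_z(E)$. A wrong choice therefore costs at most
$$|\hat g_z(E)-g_c(E)|\le(\gamma_k+w/2)\mu(E)+\tau_k=\tfrac34w\mu(E)+\tau_k.$$
The deficit at $c$ is thus at most $\Delta+w\mu(E)+\tau_k$.

Since $\tau_k\le\varepsilon/4$, it suffices to show that $w\mu(E)\le2\varepsilon$. For $k=0$ this follows from $\mu(E)\le2$. For $k\ge1$ we have
$$2^{-k}\ge\hat\mu(E)\ge\tfrac34\mu(E)-2\tau_k,$$
so $w\mu(E)\le\frac43(\varepsilon+2\tau_k)\le2\varepsilon$. ∎

We now prove the theorem.

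*Number of rounds.* At the start of stage $k$ the family is nested, so the sets $E$ of the different gaps are disjoint. Their empirical masses sum to at most 2. Hence the number $N_k$ of split gaps is less than $2^{k+1}$.

After splitting there are $2N_k+1<2^{k+2}$ blocks. Each carries a nested family, and consecutive blocks are separated by gaps of length $2\gamma_k$. The stage therefore has $2N_k$ merges in at most $k+2$ rounds, and it ends with a nested family.

*Sample size.* The number of points used from each class is at most
$$m_0+\sum_{k=0}^J(k+3)m_k\le C\varepsilon^{-2}\sum_{k\ge0}(k+3)2^{-k/2}\big(k+\log(e/\delta)\big)\le C\varepsilon^{-2}\log(e/\delta).$$
Rounding up is harmless because $2^{-k/2}\varepsilon^{-2}\ge1$ for $k\le J$.

*The good event.* Stage $k$ needs (A.1) on at most $2^{k+2}$ classes: the disjoint sets $E$, and one class $\mathcal R$ for each merge. Each class has VC dimension at most 4 and is determined before its batch is drawn.

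Apply Fact 1 conditionally on the past, for both distributions, with failure probability $\delta_k=4^{-k}\delta/16$. Since
$$\gamma_k\tau_k=2^{k/2}\varepsilon^2/16,\qquad\gamma_k/\tau_k=2^{3k/2},$$
the size $m_k$ suffices when $C_1$ is large. The total failure probability is at most $\sum_k2\cdot2^{k+2}\delta_k\le\delta$.

*Accumulated error.* Work on the good event. At any time, let $\Delta$ be the sum of $2\tau_k$ over all rounds completed so far. We claim two things:

- The deficit is at most $\Delta$ at $0$, at $1$, and at every inserted midpoint.
- The deficit is at most $\Delta+3\varepsilon$ inside every closed gap.

Initially $\mathcal X$ maximizes $g_0$ and $\emptyset$ maximizes $g_1$, so their deficits are nonpositive. A new midpoint has nonpositive deficit by assumption. The ends of an open gap are always costs of the first kind, so Lemma 3 preserves the claim when a gap is closed. Each cost takes part in at most one merge per round, so Lemma 2 preserves the claim in each round.

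At the end all gaps are closed, and
$$\Delta\le\sum_{k\ge1}2(k+2)\tau_k=\frac\varepsilon2\sum_{k\ge1}(k+2)2^{-k/2}<7\varepsilon.$$
Every deficit is therefore at most $10\varepsilon$. ∎

### Proof of Theorem 2

Run BINS with confidence parameter $\delta/3$ and the smallest dyadic $\varepsilon$ for which half of the data meets the requirement of Theorem 1. Then $\varepsilon\le C\sqrt{\log(e/\delta)/n}$. If no $\varepsilon\le1/2$ qualifies, the claim is trivial because $\rho\ge1$.

By Fact 1, with probability at least $1-\delta/3$, the training half estimates $P_0$ and $P_1$ uniformly over $\mathcal H^+$ within some $\eta/2$, where $\eta\le C\sqrt{(d+\log(1/\delta))/n}$. The function
$$V(c)=\sup_{h\in\mathcal H^+}g_c(h)-\eta$$
is convex, and $g_c(h_c)\ge V(c)$ for all $c$. So Theorem 1 applies.

A nested family has VC dimension at most 1. With probability at least $1-\delta/3$, the last batch therefore estimates every $P_j(A_c)$ within $\varepsilon$. On these three events,
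$$\hat g_c(A_c)\ge\sup_{h\in\mathcal H^+}g_c(h)-\rho'\quad\text{for all }c,\qquad\text{where }\rho'=\eta+11\varepsilon.\tag{A.2}$$

Let $\mathcal K$ be the convex hull of the empirical ROC points plus the cone $[0,\infty)\times(-\infty,0]$. Let $(\alpha,\beta)$ be the ROC point of a mixture from $\mathcal H^+$. We claim that $(\alpha+\rho',\beta-\rho')\in\mathcal K$. Otherwise a line separates this point from $\mathcal K$, and its normal can be written as $(-c,1-c)$ with $c\in[0,1]$. This gives $(1-c)\beta-c\alpha-\rho'>\hat g_c(A_c)$, contradicting (A.2).

Every point of $\mathcal K$ is weakly dominated by a point of the upper concave hull. Such a point is a mixture of two consecutive retained sets, and hence a threshold rule of $s$. The true false positive rate of this rule is at most $\alpha+\rho'+\varepsilon$, and its true positive rate is at least $\beta-\rho'-\varepsilon$. This proves $\rho$-domination.

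For (2), note that $\mathrm{ROC}_{\mathcal H}$ is concave and nonnegative, hence subadditive. For $\alpha\ge\rho$,
$$\mathrm{ROC}_s(\alpha)\ge\mathrm{ROC}_{\mathcal H}(\alpha-\rho)-\rho\ge\mathrm{ROC}_{\mathcal H}(\alpha)-\mathrm{ROC}_{\mathcal H}(\rho)-\rho.$$
For $\alpha<\rho$, use $\mathrm{ROC}_{\mathcal H}(\alpha)\le\mathrm{ROC}_{\mathcal H}(\rho)$. ∎

### Proof of Theorem 3

Put $P_j(A)=\Pr(X\in A,Y=j)$, and let $\hat P_j(A)$ be the fraction of a labelled batch that lies in $A\times\{j\}$. The proof of Theorem 1 uses only (A.1) and the fact that $P_j$ and $\hat P_j$ are measures of mass at most one. Both remain valid, by applying Fact 1 to the sets $R\times\{j\}$.

Let $\mathcal H$ consist of the sets $\{f>c\}$ with $c$ rational. Every set $\{f>c\}$ is an increasing limit of such sets. As in the proof of Theorem 2, we obtain a nested family with
$$g_c(A_c)\ge\sup_{h\in\mathcal H^+}g_c(h)-\rho\qquad\text{for all }c.$$

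Define $p(x)=\sup\{c:x\in A_c\}$. For $c<1$, the set $\{p>c\}$ equals $A_{c'}$ for all $c'>c$ close enough to $c$. Gains are Lipschitz in $c$ uniformly over sets. Letting $c'\downarrow c$ therefore gives
$$g_c(\{p>c\})\ge g_c(\{f>c\})-\rho\qquad\text{for every }f\in\mathcal F.$$
Finally, $\mathbb E\,\ell_c(f(X),Y)=(1-c)P_1(\mathcal X)-g_c(\{f>c\})$, and the same identity holds for $p$. Integrating against $\omega$ completes the proof. ∎

### Proof of Theorem 4

Stage $k$ starts with at most $2^{J-k}$ gaps and splits fewer than $2^{k+1}$ of them. The number of calls is therefore
$$N\le\sum_{k=1}^J\min\{2^{k+1},2^{J-k}\}\le5\cdot2^{J/2}.$$

A closed gap copies the set at one of its ends and stays in the same block as that end. So only $N+2$ sets need to be stored. A merge takes at most $p+q$ steps and adds $O(p+q)$ gates, so a round adds $O(N)$ gates. There are $O(J^2)$ rounds.

Each validation point passes once through the circuit built so far. It then contributes to $O(N)$ counts. ∎

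### Proof of Theorem 5

*Base classifiers.* The minimal empirical cost is a piecewise linear function of $c$. Two distinct pieces cannot have the same number of false positives, or the same number of false negatives, since one of them would then never be optimal on $(0,1)$. So there are at most $n+1$ pieces.

The quantity $\sqrt{L_c(A)}$ is the Euclidean norm of the vector
$$\Big(\sqrt{cP_0(A)},\ \sqrt{(1-c)P_1(\mathcal X\setminus A)}\Big).$$
Apply Fact 2 to $\mathcal H$ under $P_0$ and to the complements under $P_1$. By the triangle inequality, with probability at least $1-\delta/2$, the classifiers $h_c$ satisfy (4) for all $c$.

*One merge.* There are at most $n$ merges. The corners of a merge are preimages of quadrants, so they have VC dimension at most 2. They are fixed before the batch is drawn. Apply Fact 2 with failure probability $\delta/(4n)$ to each merge and each distribution. With probability at least $1-\delta/2$, the statistic (3) is always within $\sigma_t$ of its population value.

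On this event, positive corners have $g_t(D)>0$ and negative corners have $g_t(D)<0$.

Let $A$ be a low set assigned to a cost $c\le t$, and put $G=S\setminus A$. If Lemma 1(i) gives no runs, then $A$ is unchanged. Otherwise the signs just noted give $g_t(G)\ge g_t(D_1)$. Write
$$u=\sqrt{tP_0(D_1)},\qquad v=\sqrt{(1-t)P_1(D_1)}.$$
Since $D_1$ is not negative, $u\le v+2\sigma_t$. Hence
$$g_t(G)\ge v^2-u^2\ge-4\sigma_tv-4\sigma_t^2.$$

Put $\kappa=c/t$, so that $\kappa(1-t)\le1-c$. This inequality, together with $D_1\cap A=\emptyset$, gives
$$g_c(G)\ge\kappa g_t(G),\qquad\sqrt\kappa\,\sigma_t\le\sigma_c,\qquad\kappa v^2\le(1-c)P_1(\mathcal X\setminus A)\le L_c(A).$$
Therefore
$$L_c(A\cup S)=L_c(A)-g_c(G)\le\Big(\sqrt{L_c(A)}+2\sigma_c\Big)^2.$$

For a high set $B$ and $c\ge t$, put $G=B\setminus S$ and $\kappa=(1-c)/(1-t)$, so that $\kappa t\le c$. Lemma 1(ii) gives $g_t(G)\le4\sigma_tu+4\sigma_t^2$, where $u$ now refers to a corner contained in $B$. We have
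$$g_c(G)\le\kappa g_t(G),\qquad\sqrt\kappa\,\sigma_t\le\sigma_c,\qquad\kappa u^2\le cP_0(B)\le L_c(B).$$
Thus $\sqrt{L_c(B\cap S)}\le\sqrt{L_c(B)}+2\sigma_c$.

*All rounds.* The square root of the cost increases by at most $2T\sigma_c$ in total. Since $b_j\ge n_j/(4T)$,
$$T^2\xi_j^2\le \frac{CT^3\log(n_j/\delta)}{n_j}\le \frac{C\Lambda_j}{n_j}.$$
This proves (4).

*The ROC bound.* Let $\lambda$ be the slope of a supporting line of $\overline{\mathrm{ROC}}_s$ at $\alpha$. Then $0\le\lambda\le1/\alpha$. Put $c=\lambda/(1+\lambda)$. Since $A_c$ is a threshold set of $s$, its ROC point lies on or below this line. Hence
$$\frac{L_c(A_c)}{1-c}\ge\lambda\alpha+1-\overline{\mathrm{ROC}}_s(\alpha).$$
Comparing $L_c^*$ with $\emptyset$ and with mixtures from $\mathcal H^+$ gives
$$\frac{L_c^*}{1-c}\le\min\big\{1,\ \lambda\alpha+1-\mathrm{ROC}_{\mathcal H}(\alpha)\big\}.$$
Divide (4) by $\sqrt{1-c}$ and square. The left side of (5) is then at most $2\zeta+\zeta^2$, where
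$$\zeta=C\Big(\sqrt{\Lambda_0/(\alpha n_0)}+\sqrt{\Lambda_1/n_1}\Big).$$
It is also at most 1, so it is at most $3\zeta$. ∎

### Proof of Theorem 6

We use Assouad's method and the two-point method (Tsybakov, 2009, Chapter 2).

*Construction.* Take $r$ pairs of points from a shattered set. In each pair, call one point $x_i^+$ and the other $x_i^-$, independently and uniformly at random. Fix $0<\theta\le1/2$, and define $Q_0,Q_1$ on these points in one of two ways:

- $Q_0$ is uniform and $Q_1(x_i^\pm)=(1\pm\theta)/(2r)$.
- $Q_1$ is uniform and $Q_0(x_i^\pm)=(1\mp\theta)/(2r)$.

Only the sample from the perturbed class carries information. Exchanging the two points of one pair changes that distribution by a Kullback–Leibler divergence of
$$\frac\theta r\log\frac{1+\theta}{1-\theta}\le\frac{3\theta^2}r.$$

Put $P_1=Q_1$ and $P_0=\kappa Q_0+(1-\kappa)\delta_{x_0}$. Here $\delta_{x_0}$ is the point mass at a further shattered point, which is needed only if $\kappa<1$.

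Let $M$ count the pairs with $s(x_i^+)\le s(x_i^-)$. Every mixture $\phi$ of threshold rules of $s$ satisfies
$$\int\phi\,dP_1-\frac1\kappa\int\phi\,dP_0\le\frac\theta{2r}\sum_i\big(\phi(x_i^+)-\phi(x_i^-)\big)\le\frac{\theta(r-M)}{2r}.$$
Some $A^*\in\mathcal H$ selects exactly the points $x_i^+$ from the shattered set. For $A^*$ the left side equals $\theta/2$. At $\alpha^*=\kappa Q_0(A^*)$ we therefore have
$$\mathrm{ROC}_{\mathcal H}(\alpha^*)-\overline{\mathrm{ROC}}_s(\alpha^*)\ge\frac{\theta M}{2r}.\tag{A.3}$$

Suppose that exchanging one pair changes the law of the whole sample by a divergence of at most $1/2$. By Pinsker's inequality, each pair is counted in $M$ with probability at least $1/4$. Thus $\mathbb EM\ge r/4$, and so $\Pr(M\ge r/8)\ge1/7$. For some fixed orientation of the pairs, the right side of (A.3) is then at least $\theta/16$ with probability at least $1/7$.

*Part (a).* Take $\kappa=1$ and perturb the class with the smaller sample. Then $dP_1/dP_0\le2$, and $\mathcal H$ realizes every subset of the support.

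The choice $r=\lfloor d/2\rfloor$ and $\theta=\min\{1/2,\sqrt{r/(6n)}\}$ gives the term in $d$.

For the term in $\delta$, take $r=1$ and $\theta=\min\{1/2,\sqrt{\log(1/(4\delta))/(3n)}\}$. By the Bretagnolle–Huber inequality, one of the two orientations has
$$\Pr(M=1)\ge\tfrac14e^{-3n\theta^2}\ge\delta.$$
Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$, the larger of the two bounds proves (a).

*Part (b).* Take $r=\lfloor(d-1)/2\rfloor$ and choose $\kappa$ so that $\alpha^*=\alpha$.

If class 1 is perturbed, then $\kappa=2\alpha$, and we take $\theta=\min\{1/2,\sqrt{r/(6n_1)}\}$.

If class 0 is perturbed, then $\kappa=2\alpha/(1-\theta)\le4\alpha\le1$. The divergence per observation is at most $12\alpha\theta^2/r$, and we take $\theta=\min\{1/2,\sqrt{r/(24\alpha n_0)}\}$.

In both cases the divergence of the whole sample is at most $1/2$. Using the construction with the larger $\theta$ proves (b). ∎
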